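# The price of shrinking the domain in filter reductions to testing uniformity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldreich (2016) showed that testing equality to a fixed distribution over $[n]$ reduces to testing uniformity over $[6n]$, by a filter that is applied to each sample and loses a constant factor in the proximity parameter $\epsilon$. We study reductions to a *smaller* domain $[m]$, and allow the filter to read $k$ samples for each sample that it outputs. The invocations of the filter share no randomness.

For $2\le k\le\sqrt n$, $\;n^{\Omega(1)}\le m\le n/2$ and $\epsilon\le1/3$, the best proximity parameter that can be guaranteed is $\Theta(\epsilon^2k(k+\sqrt m)/n)$. For constant $\epsilon$ and $k=o(\sqrt n)$, a constant proximity parameter requires $m\ge(1-\epsilon-o(1))n$, just as it does for $k=1$. This threshold follows from an approximate Carathéodory theorem for functions of $k$ independent samples.

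**Contents**

1. Introduction
2. Preliminaries
3. The lower bound
4. The matching reduction
5. On very small target domains

## 1 Introduction

The reduction of Goldreich [9] from testing equality to a fixed distribution to testing uniformity enlarges the domain from $n$ to $6n$. A smaller target domain would be useful whenever the samples have to be stored or communicated. We determine how much distance must be given up in return.

If the filter handles one sample at a time, then shrinking the domain substantially is impossible, because the filter is a linear map with a large kernel. This obstacle disappears once the filter may read two samples. The single bit that tells whether they are equal already has a different law under the uniform distribution than under any other one. With $O(\sqrt n/\epsilon^2)$ samples the filter can run a complete tester and output its verdict. Our subject is the range between these extremes.

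**The model at a glance.** A *$k$-ary filter* from $[n]$ to $[m]$ is a randomized map $F:[n]^k\to[m]$. We write $F[p]$ for the distribution of its output on $k$ independent samples from $p$, and $\Delta$ for total variation distance. The filter *reduces $\epsilon$-testing equality to $D$ to $\epsilon'$-testing equality to $D'$* if $F[D]=D'$, and $\Delta(p,D)>\epsilon$ implies $\Delta(F[p],D')>\epsilon'$. The case $k=1$ is the notion used in [9]. Let $U_n$ be the uniform distribution over $[n]$.

**Theorem 1** (the lower bound): *For every $\gamma>0$ there is a constant $C_\gamma$ for which the following holds. Let $\epsilon>0$ and $m\le(1-\epsilon-\gamma)n$. For every $k$-ary filter $F$ from $[n]$ to $[m]$, there is a distribution $p$ such that $\Delta(p,U_n)>\epsilon$ and*
$$\Delta(F[p],F[U_n])\;\le\;C_\gamma\cdot\epsilon^2\cdot\frac{k\cdot\min(k+\sqrt m,\sqrt n)}{n}.$$

The term $\epsilon^2k^2/n$ is what one gains by looking for a collision among the $k$ samples. The term $\epsilon^2k\sqrt m/n$ is less expected, but it can be attained too.

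**Theorem 2** (the matching reduction): *There is a constant $c>0$ for which the following holds. Let $2\le k\le\sqrt n$ and $2\le m\le n$. For every distribution $D$ over $[n]$ there is a $k$-ary filter $F$ from $[n]$ to $[m]$ such that $F[D]=U_m$ and, for every $p$,*
$$\Delta(F[p],U_m)\;\ge\;c\cdot\Delta(p,D)^2\cdot\frac{k}{n}\cdot\Big(k+\sqrt m\cdot\frac{\log m}{\log n}\Big).$$

Thus, for $2\le k\le\sqrt n$, $\;n^{\Omega(1)}\le m\le n/2$ and $\epsilon\le1/3$, the best $\epsilon'$ that can be guaranteed for all $D$ is
$$\epsilon'=\Theta\big(\epsilon^2\cdot k(k+\sqrt m)/n\big),$$
and a single filter achieves it for all $\epsilon$. For example, take $m=n/2$ and $\epsilon=1/3$. Then one sample per output retains no distance at all, two samples retain $\Theta(1/\sqrt n)$, and $k\le\sqrt n$ samples retain $\Theta(k/\sqrt n)$.

Theorem 1 also shows that, in its range, only degenerate reductions preserve the sample complexity. Composing the filter with a uniformity tester that draws $\Theta(\sqrt m/\epsilon'^2)$ samples costs $\Theta(k\sqrt m/\epsilon'^2)=\Omega(n\sqrt m/(\epsilon^4k))$ samples. This can match the optimal $O(\sqrt n/\epsilon^2)$ only if $k=\Omega(\sqrt n/\epsilon^2)$. Up to a constant factor, a single invocation of the filter then reads as many samples as an entire tester.

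For constant $\epsilon$, the lower bound is a special case of the following statement, which does not refer to testing. When $k=1$, Carathéodory's theorem replaces any $q$ by a distribution $p$ on at most $m$ points such that $F[p]=F[q]$. When $k>1$ the map $p\mapsto F[p]$ is not linear, but an approximate version survives.

**Theorem 3** (an approximate Carathéodory theorem for $k$ samples): *For every $k$-ary filter $F$ from $[n]$ to $[m]$, every distribution $q$ over $[n]$ and every $h>0$, there is a distribution $p$, supported on at most $m+h$ points of the support of $q$, such that*
$$\Delta(F[p],F[q])\;\le\;12\cdot k(k+\sqrt m)\cdot\frac{\sqrt{m+h}}{h^{3/2}}.$$

For an integer $h\ge m$ the error is $O(k(k+\sqrt m)/h)$. This is optimal when $2\le k\le\sqrt h$ and $m\ge h^{\Omega(1)}$, as seen by applying Theorem 2 to $D=U_{2(m+h)}$.

Theorem 3 locates the threshold for each individual distribution. Let $\mathrm{ess}_\epsilon(D)$, the *effective support size* of $D$, be the smallest size of a set $S$ such that $D(S)\ge1-\epsilon$.

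**Corollary 4** (the threshold is the effective support size): *Let $\epsilon,\gamma\in(0,1)$, let $D$ be a distribution over $[n]$, and let $s=\mathrm{ess}_\epsilon(D)$.*

1. *If $m\le(1-\gamma)s$, then any $k$-ary filter that reduces $\epsilon$-testing equality to $D$ to $\epsilon'$-testing equality to a distribution over $[m]$ has $\epsilon'\le34\gamma^{-3/2}\cdot k(k+\sqrt m)/s$. For fixed $\gamma$, this is $o(1)$ whenever $k=o(\sqrt s)$.*
2. *If $m\ge(1+\gamma)s$, then some unary filter reduces $(\epsilon+\gamma)$-testing equality to $D$ to $(\gamma^2/2)$-testing equality to $U_m$.*

**The proofs at a glance.** For the lower bound, we choose $p$ so as to minimize its output distance plus a concave potential. If many more than $m$ coordinates of $p$ are free to move, then there are many directions along which $F[p]$ is constant to first order. We show that the second derivatives along these directions largely cancel. Hence the objective is strictly concave along one of them, which is impossible at a minimum. So few coordinates are free, and this forces $p$ to be far from the original distribution.

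For the reduction, we use $t\approx\sqrt m/k$ fixed hash functions, and call a pair of *distinct* samples with the same hash value a *false collision*. If the hash values are not uniform, then a single sample reveals this. If they are uniform, then each hash function has the correct total collision probability. An excess of true collisions must then appear as a shortage of false collisions, and it appears $t$ times over. The remaining work is to measure this shortage on $\Theta(k^2)$ dependent pairs at once, with no approximation error.

**History and credits.** Filter reductions to uniformity are due to Goldreich [9], who built on Diakonikolas and Kane [7]. A version with target domain $[4n]$ appears in Canonne's monograph [6]. The use of collisions goes back to Goldreich and Ron [10]. The kernel argument for $k=1$ is well known, and was used for example by Acharya and Sun [3] in the context of local privacy.

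With shared randomness the domain can be compressed even when $k=1$. A random hash function retains an $\Omega(\sqrt{m/n})$ fraction of the distance with constant probability [2], and $\log_2(n/m)+O(1)$ shared bits suffice [1]. Distributed testing with several samples per player was studied by Fischer, Meir and Oshman [8], by Meir, Minzer and Oshman [13], and by Vuursteen [16]. These are the closest works that we know of. They concern the number of players or samples, with players that may use different maps, rather than the distance retained by one fixed map. The customary hard instances for uniformity are the random perturbations of Paninski [14]. They cannot give Theorem 1, since merging the elements in pairs typically retains a constant fraction of their distance.

Moving in the kernel of a few constraints until most coordinates reach the boundary is an idea from discrepancy theory [5, 12]. So is choosing the direction by a second-order estimate of a potential [4, 15]. Our constraints are polynomials of degree $k$, and the estimate that handles them is Lemma 6. Its proof uses the classical variance formula for degenerate U-statistics [11].

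## 2 Preliminaries

We identify a distribution with its probability vector, and write $p(S)=\sum_{i\in S}p(i)$ and $\Delta(p,q)=\frac12\|p-q\|_1$. Filters between other finite sets are defined in the same way. A filter may ignore some of its inputs, so a $k'$-ary filter is also $k$-ary for every $k\ge k'$.

For a $k$-ary filter $F$ we have
$$F[p](z)=\sum_{x\in[n]^k}\Pr[F(x)=z]\cdot\prod_{a\in[k]}p(x_a).\tag{1}$$
We use Eq. (1) to define $F[p]$ for every $p\in\mathbb R^n$. Note that $\sum_zF[p](z)=(\sum_ip(i))^k$.

We need the following form of the reduction of [9]. It uses the same two steps, mixing and splitting.

**Lemma 5** (unary reduction to uniformity): *For every distribution $q$ over $[r]$ and every integer $M\ge r$, there is a unary filter $E$ such that $E[q]=U_M$ and $\Delta(E[p],U_M)=\frac{M-r+1}{M}\cdot\Delta(p,q)$ for every $p$.*

**Proof:** The case $r=1$ is trivial, so let $\rho=(M-r+1)/M<1$. The integer $\max(1,\lceil\rho Mq(i)\rceil)$ is at most $\rho Mq(i)+1$, with strict inequality if $q(i)>0$. These integers therefore sum to at most $M$. Increase them to integers $M_i$ that sum to $M$.

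The filter keeps its input with probability $\rho$. Otherwise it replaces the input by a sample from the distribution $i\mapsto(M_i/M-\rho q(i))/(1-\rho)$. This maps $q$ to $(M_i/M)_i$ and multiplies distances by $\rho$. The filter then maps $i$ to a uniform element of the $i$-th block in a partition of $[M]$ into blocks of sizes $M_1,\dots,M_r$. This step preserves distances. ■

## 3 The lower bound

Throughout this section, $F$ is a $k$-ary filter from $[n]$ to $[m]$, and
$$K=k\cdot\min(k+\sqrt m,\sqrt n).$$

### 3.1 Directions that the filter hardly notices

For a distribution $p$ and a vector $v$, let $F'_p(v)$ and $F''_p(v)$ be the first and second derivatives of $\tau\mapsto F[p+\tau v]$ at $\tau=0$. The map $F'_p:\mathbb R^n\to\mathbb R^m$ is linear, and the coordinates of $F'_p(v)$ sum to $k\sum_iv(i)$. Hence
$$F'_p(v)=0\quad\text{implies}\quad\textstyle\sum_iv(i)=0.\tag{2}$$

**Lemma 6** (cancellation of second derivatives): *Let $p$ be a distribution and let $A$ be a subset of its support. There are vectors $v_1,\dots,v_r$, supported on $A$, such that:*

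1. *$F'_p(v_\ell)=0$ for every $\ell$.*
2. *The numbers $w_i=\sum_\ell v_\ell(i)^2/p(i)$, for $i\in A$, lie in $[0,1]$ and sum to at least $|A|-m$.*
3. *$\big\|\sum_\ell F''_p(v_\ell)\big\|_1\le2K$.*

**Proof:** We may assume that $A\neq\emptyset$. Vectors and matrices indexed by $A$ are extended by zeros when needed. Let $\sigma=(\sqrt{p(i)})_{i\in A}$, let $\circ$ denote the coordinatewise product, and let
$$V=\{g\in\mathbb R^A:F'_p(\sigma\circ g)=0\}.$$
Then $r=\dim V\ge|A|-m$, and $V\perp\sigma$ by Eq. (2). Take an orthonormal basis $g_1,\dots,g_r$ of $V$ and set $v_\ell=\sigma\circ g_\ell$. Let $P=\sum_\ell g_\ell g_\ell^{\top}$ be the orthogonal projection onto $V$. Item 1 holds by definition, and Item 2 holds because $w_i=P(i,i)$.

For Item 3, let $X=(X_1,\dots,X_k)$ consist of independent samples from $p$. For a symmetric matrix $Q$ indexed by $A$, define
$$H_Q(X)=\sum_{a\ne b}\frac{Q(X_a,X_b)}{\sqrt{p(X_a)p(X_b)}},$$
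where the sum is over ordered pairs. Differentiating Eq. (1) twice gives
$$\sum_\ell F''_p(v_\ell)(z)=\mathbb E\big[\Pr[F(X)=z\mid X]\cdot H_P(X)\big].$$
So the norm in Item 3 is at most $\mathbb E|H_P|$. We use two bounds on quantities of this type. The triangle inequality gives
$$\mathbb E|H_Q|\le k^2\sum_{i,j}\sqrt{p(i)p(j)}\cdot|Q(i,j)|.\tag{3}$$

Next, suppose that $Q\sigma=0$. Then each summand of $H_Q$ has mean zero conditioned on either of its two arguments. Summands that belong to different unordered pairs are therefore uncorrelated, and $\mathbb E[H_Q^2]=4\binom k2\sum_{i,j}Q(i,j)^2$. If $Q$ is also an orthogonal projection, then
$$\mathbb E|H_Q|\le k\sqrt{2\cdot\mathrm{rank}(Q)}.\tag{4}$$

Applying Eq. (4) to $P$ gives $\mathbb E|H_P|\le2k\sqrt n$. For the other bound, write $P=P_0-P_1$, where $P_0=I-\sigma\sigma^\top/p(A)$ is the projection onto $\sigma^\perp$. Then $P_1$ is the projection onto $\sigma^\perp\cap V^\perp$, and its rank is at most $m$. Eq. (3) gives $\mathbb E|H_{P_0}|\le2k^2p(A)\le2k^2$, and Eq. (4) gives $\mathbb E|H_{P_1}|\le k\sqrt{2m}$. Hence $\mathbb E|H_P|\le2k(k+\sqrt m)$. ■

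### 3.2 Choosing the hard distribution

A *box* is a set of the form $\mathcal B=\{p:p\text{ is a distribution and }a_i\le p(i)\le b_i\text{ for all }i\}$, where $a_i\ge0$. Coordinate $i$ of $p\in\mathcal B$ is *free* if $a_i<p(i)<b_i$.

**Lemma 7** (the minimizer): *Let $\mathcal B$ be a box, let $q\in\mathcal B$, and let $\lambda,\eta>0$. Let $\phi$ be continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, and write $\Phi(p)=\sum_i\phi(p(i))$. Then there is $p\in\mathcal B$, with set of free coordinates $A$, and there are weights $w_i\in[0,1]$ with $\sum_{i\in A}w_i\ge|A|-m$, such that*
$$\Delta(F[p],F[q])\le\lambda\cdot(\Phi(q)-\Phi(p))+\eta\tag{5}$$
*and*
$$-\lambda\sum_{i\in A}w_i\cdot p(i)\cdot\phi''(p(i))\le K.\tag{6}$$

**Proof:** For $y\in\mathbb R^m$, let $\Psi(y)=\frac12\sum_z\sqrt{y(z)^2+(2\eta/m)^2}$. This function is smooth, and its partial derivatives lie in $[-\frac12,\frac12]$. It satisfies $\Psi(y)\ge\frac12\|y\|_1$ and $\Psi(0)=\eta$. Let $p$ minimize
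$$\Gamma(p)=\Psi(F[p]-F[q])+\lambda\Phi(p)$$
over the compact set $\mathcal B$. Eq. (5) follows from $\Gamma(p)\le\Gamma(q)$.

Suppose that $v$ is supported on $A$ and $F'_p(v)=0$. By Eq. (2), $p+\tau v\in\mathcal B$ for all sufficiently small $|\tau|$. So the second derivative of $\tau\mapsto\Gamma(p+\tau v)$ at $0$ is non-negative. The Hessian of $\Psi$ does not contribute to this derivative, because $F'_p(v)=0$. Writing $\xi$ for the gradient of $\Psi$ at $F[p]-F[q]$, we get
$$\langle\xi,F''_p(v)\rangle+\lambda\sum_{i\in A}\phi''(p(i))\cdot v(i)^2\ge0.\tag{7}$$
Sum Eq. (7) over the vectors provided by Lemma 6. The first terms add up to at most $\|\xi\|_\infty\cdot2K\le K$, and Eq. (6) follows. ■

### 3.3 Deriving the theorems

**Proof of Theorem 3:** We prove the bound with $K$ in place of $k(k+\sqrt m)$. The basic step turns a distribution $q$ on at most $m+2g$ points into one on at most $m+g$ points, for any $g>0$.

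Consider the box with $a_i=0$ for all $i$, with $b_i=2$ on the support of $q$, and with $b_i=0$ elsewhere. The free coordinates of a distribution in this box are exactly its support. Apply Lemma 7 with $\phi(x)=\sqrt x$ and $\lambda=\eta=4K/g^{3/2}$. Since $-x\phi''(x)=1/(4\sqrt x)$, Eq. (6) reads $\sum_{i\in A}w_i/\sqrt{p(i)}\le g^{3/2}$. By Hölder's inequality,
$$|A|-m\le\sum_{i\in A}w_i\le\Big(\sum_{i\in A}\frac{w_i}{\sqrt{p(i)}}\Big)^{2/3}\Big(\sum_{i\in A}w_ip(i)\Big)^{1/3}\le g.$$
Furthermore, $\Phi(q)\le\sqrt{m+2g}$ and $\Phi(p)\ge1$. So Eq. (5) gives $\Delta(F[p],F[q])\le4K\sqrt{m+2g}/g^{3/2}$.

Now choose $J\ge0$ such that $2^{J+1}h\ge n$, and apply the basic step with $g=2^jh$ for $j=J,J-1,\dots,0$. The final support has size at most $m+h$, and the total change in the output distribution is at most
$$\sum_{j\ge0}4K\cdot\frac{\sqrt{2^{j+1}(m+h)}}{(2^jh)^{3/2}}=8\sqrt2\cdot K\cdot\frac{\sqrt{m+h}}{h^{3/2}}.$$
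The theorem follows, since $8\sqrt2<12$. ■

**Proof of Theorem 1:** Suppose first that $\epsilon\le\gamma/10$, and let $\theta=5\epsilon/\gamma\le1/2$. Apply Lemma 7 to $q=U_n$ and the box with endpoints $(1\pm\theta)/n$, using $\phi(x)=-x^2$, $\;\lambda=2K/\gamma$ and $\eta=\epsilon^2K/n$.

Since $p(i)\ge1/2n$ for all $i$, Eq. (6) gives $\sum_{i\in A}w_i\le Kn/\lambda=\gamma n/2$. Hence $|A|\le m+\gamma n/2\le(1-\gamma/2)n$. Each coordinate outside $A$ differs from $1/n$ by exactly $\theta/n$, so $\Delta(p,U_n)\ge\gamma\theta/4>\epsilon$. On the other hand, $\Phi(U_n)-\Phi(p)=\|p-U_n\|_2^2\le\theta^2/n$, so Eq. (5) gives
$$\Delta(F[p],F[U_n])\le51\gamma^{-3}\cdot\epsilon^2K/n.$$

If $\epsilon>\gamma/10$, we use Theorem 3, in the form just proved, with $q=U_n$ and $h=\gamma n/2$. The resulting $p$ is supported on fewer than $(1-\epsilon)n$ points, so $\Delta(p,U_n)>\epsilon$. The output distance is at most $34\gamma^{-3/2}K/n\le3400\gamma^{-7/2}\cdot\epsilon^2K/n$. ■

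**Proof of Corollary 4:** For Item 1, apply Theorem 3 with $q=D$ and $h=\gamma s/2$. The support of the resulting $p$ has fewer than $s$ points, so its mass under $D$ is less than $1-\epsilon$. Hence $\Delta(p,D)>\epsilon$, and $\epsilon'$ is smaller than the bound of Theorem 3.

For Item 2, let $|S|=s$ and $D(S)\ge1-\epsilon$, and merge $[n]\setminus S$ into a single symbol. Since $\Delta(p,D)=\sum_i\max(0,D(i)-p(i))$, this decreases the distance from $D$ by at most $\epsilon$. Then apply Lemma 5 with $r=s+1$ and $M=m$, which retains a fraction $(m-s)/m\ge\gamma/2$ of the distance. ■

**Digest.** The two terms in $k(k+\sqrt m)$ come from the decomposition $P=P_0-P_1$. The projection $P_0$ describes an unconstrained perturbation, which the filter can notice through collisions. The projection $P_1$ describes the directions that we had to avoid. Our bound allows for the possibility that the filter notices this avoidance, and the next section shows that it can.

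## 4 The matching reduction

By Lemma 5, it suffices to treat a uniform reference distribution, and we need not make the output uniform until the very end. In Sections 4.1–4.3 we let $u=U_N$, we let $p$ be an arbitrary distribution over $[N]$, and we write $v=p-u$ and $\delta=\Delta(p,u)$.

### 4.1 True collisions

We start with a quantitative form of the classical fact that the uniform distribution minimizes the probability of a collision.

**Proposition 8** (the collision bit): *Let $2\le k\le2+\sqrt N/5$, and let $f(p)$ be the probability that $k$ samples from $p$ are distinct. Then $f(u)-f(p)\ge k(k-1)\delta^2/4N$.*

**Proof:** Assume that $\delta>0$, and let $p_\tau=u+\tau v$. Let $R_{ij}(\tau)$ be the probability that $k-2$ samples from $p_\tau$ are distinct and avoid $\{i,j\}$. The function $f$ is $k!$ times the $k$-th elementary symmetric polynomial, so
$$(\partial_if-\partial_jf)(p_\tau)=-k(k-1)\cdot\tau\cdot(v(i)-v(j))\cdot R_{ij}(\tau).$$
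Using $\sum_iv(i)=0$, we obtain
$$-\frac{d}{d\tau}f(p_\tau)=\frac{k(k-1)\tau}{N}\sum_{i<j}(v(i)-v(j))^2R_{ij}(\tau)\ \ge\ 0.$$

Let $\tau_0=\delta/(\sqrt N\|v\|_2)$, which is at most $1$ by the Cauchy–Schwarz inequality. For $\tau\le\tau_0$ we have $\|p_\tau\|_2^2\le2/N$, and hence $p_\tau(i)+p_\tau(j)\le2/\sqrt N$. A union bound gives
$$R_{ij}(\tau)\ge1-\frac{(k-2)^2}{N}-\frac{2(k-2)}{\sqrt N}\ge\frac12.$$
Since $\sum_{i<j}(v(i)-v(j))^2=N\|v\|_2^2$, integrating over $[0,\tau_0]$ yields $f(u)-f(p)\ge k(k-1)\|v\|_2^2\tau_0^2/4$, as claimed. ■

### 4.2 False collisions

Let $h_1,\dots,h_t:[N]\to[b]$ be functions with two properties:

- Each of them takes each value exactly $N/b$ times.
- Any two distinct elements of $[N]$ agree on at most $d$ of them, where $d\ge1$.

We call $L=[t]\times[b]$ the set of *labels*. The *bucket* of the label $z=(j,\beta)$ is $I_z=h_j^{-1}(\beta)$.

We define two filters. The unary filter $G_0$ maps $x$ to $(j,h_j(x))$ for a uniformly chosen $j\in[t]$. Let
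$$\alpha_0=\Delta(G_0[p],G_0[u])=\frac1{2t}\sum_{z\in L}|v(I_z)|=\frac1t\sum_{z\in L}\max(0,v(I_z)).$$

The 2-ary filter $B$ reports a false collision. If $x\ne y$, then $B(x,y)$ outputs each label $z$ such that $x,y\in I_z$ with probability $1/d$. With the remaining probability, and whenever $x=y$, it outputs $\bot$. Thus,
$$B[p](z)=\frac1d\Big(p(I_z)^2-\sum_{i\in I_z}p(i)^2\Big).\tag{8}$$
The filter $B$ is symmetric in its two inputs. For every fixed $x$,
$$\Pr_{y\sim u}[B(x,y)\in L]=e_0,\qquad\text{where }e_0=\frac td\Big(\frac1b-\frac1N\Big).\tag{9}$$

A few overloaded buckets could produce enough false collisions to hide the shortage in all the others. We therefore count only the light buckets, which is the reason that $B$ outputs a label rather than a bit.

**Lemma 9** (the shortage): *Let $S=\{z\in L:p(I_z)\le2/b\}$. Then $B[u](L\setminus S)\le\alpha_0e_0$. Furthermore, if $\alpha_0\le\delta/3$, then*
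$$e_0-B[p](S)\ \ge\ \frac{t\delta^2}{dN}-\frac{6t\alpha_0}{db}.$$

**Proof:** Every $z\notin S$ has $v(I_z)>1/b$, so $|L\setminus S|\le\alpha_0tb$. The first claim follows, because $B[u]$ gives each label probability $e_0/tb$.

For $z\in S$ we have $|v(I_z)|\le1/b$. So Eq. (8) gives
$$d\cdot\big(B[p](z)-B[u](z)\big)=2\Big(\frac1b-\frac1N\Big)v(I_z)+v(I_z)^2-\sum_{i\in I_z}v(i)^2\ \le\ \frac{3|v(I_z)|}{b}-\sum_{i\in I_z}v(i)^2.$$
Summing over $S$ and using $B[u](S)\le e_0$, we get
$$d\cdot(e_0-B[p](S))\ge\sum_{z\in S}\sum_{i\in I_z}v(i)^2-\frac{6t\alpha_0}{b}.$$

For $z\notin S$ we have $\sum_{i\in I_z}|v(i)|\le p(I_z)+1/b\le3v(I_z)$. Each element lies in exactly $t$ buckets, and therefore
$$\sum_{z\in S}\sum_{i\in I_z}|v(i)|\ge2t\delta-3t\alpha_0\ge t\delta.$$
This sum has at most $tN$ terms, so the sum of their squares is at least $t\delta^2/N$. ■

### 4.3 From two samples to many

Let $r\ge1$ be an integer such that $2r^2t\le b$, which implies $e_0\le1/2r^2$. We wish to magnify the shortage by a factor of order $r^2$, by applying $B$ to all pairs formed from two lists of $r$ samples.

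The probability of seeing a label is only approximately linear in the probability for one pair, and the error of this approximation can far exceed the shortage. We therefore replace the approximation by an inequality that holds for every $p$ and is an equality for $p=u$.

Let $g(w)=1-(1-w)^r$. This function is concave on $[0,1]$, and $r/2\le g'(w)\le r$ for $w\le1/2r$.

For $Y=(y_1,\dots,y_r)$, let $\mathrm{scan}(x,Y)$ be the first label produced by independent runs of $B(x,y_1),\dots,B(x,y_r)$, or $\bot$ if there is none. Define
$$w_0(Y)=\Pr_{x\sim u}[\mathrm{scan}(x,Y)\in L],\qquad\kappa(Y)=\frac{r/2}{g'(w_0(Y))},\qquad\psi(Y)=\kappa(Y)\cdot g(w_0(Y))-\frac r2\cdot w_0(Y).$$
These numbers depend on $Y$ but not on $p$, so a filter can compute them. By Eq. (9) and the symmetry of $B$, we have $w_0(Y)\le re_0\le1/2r$, and hence $\kappa(Y)\in[0,1]$. Also $\psi(Y)\in[0,1]$, since concavity gives $g(w)\ge wg'(w)$. Bounding $g$ by its tangent at $w_0(Y)$, we get
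$$\kappa(Y)\cdot g(w)\le\psi(Y)+\frac r2\cdot w\quad\text{for all }w\in[0,1],\text{ with equality at }w=w_0(Y).\tag{10}$$

**Algorithm 10** (a $2r$-ary filter $G$): *On input $x_1,\dots,x_r$ and $Y=(y_1,\dots,y_r)$, select $i\in\{0,1,2\}$ uniformly, and output $i$ together with the result of $G_i$.*

- *$G_0$ is the filter of Section 4.2, applied to $x_1$.*
- *$G_1$ runs $\mathrm{scan}(x_1,Y),\dots,\mathrm{scan}(x_r,Y)$ with independent coins. If some run returns a label, then with probability $\kappa(Y)$ it returns the first such label. In all other cases it returns $\bot$.*
- *$G_2$ returns $1$ with probability $\psi(Y)$, and $0$ otherwise.*

**Proposition 11** (analysis of Algorithm 10): *If $2r^2t\le b$, then $G$ has a range of size $2tb+3$, and*
$$\Delta(G[p],G[u])\ge\frac{r^2t\delta^2}{15dN}.$$

**Proof:** The three branches have $tb$, $tb+1$ and $2$ possible results. Let $\alpha_i=\Delta(G_i[p],G_i[u])$, so that $\Delta(G[p],G[u])=(\alpha_0+\alpha_1+\alpha_2)/3$. If $\alpha_0>\delta/3$ we are done, since $r^2t\le b\le N$. So assume that $\alpha_0\le\delta/3$, and let $S$ be as in Lemma 9. We claim that
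$$\alpha_1+\alpha_2\ \ge\ \frac{r^2}4\cdot\big(e_0-B[p](S)\big)-r^2\cdot B[u](L\setminus S).\tag{11}$$
This is trivial if $B[p](S)>e_0$, so suppose that $B[p](S)\le e_0$.

*Samples from $u$.* Given $Y$, the filter $G_1$ returns a label with probability $\kappa(Y)g(w_0(Y))$. By Eq. (9), $\mathbb E_Y[w_0(Y)]=g(e_0)$. The equality case of Eq. (10) therefore gives $G_1[u](L)=G_2[u](1)+\frac r2g(e_0)$. A union bound over the $r^2$ pairs gives $G_1[u](L\setminus S)\le r^2B[u](L\setminus S)$. Hence
$$G_1[u](S)-G_2[u](1)\ \ge\ \frac r2\cdot g(e_0)-r^2\cdot B[u](L\setminus S).\tag{12}$$

*Samples from $p$.* Let $w_S(Y)=\Pr_{x\sim p}[\mathrm{scan}(x,Y)\in S]$. The filter $G_1$ returns a label in $S$ only if one of the scans does, and the scans are independent given $Y$. So, by Eq. (10),
$$G_1[p](S)\le\mathbb E_Y[\kappa(Y)\,g(w_S(Y))]\le G_2[p](1)+\frac r2\cdot\mathbb E_Y[w_S(Y)].$$
Similarly, a scan returns a label in $S$ only if one of its runs of $B$ does, and these runs are independent given $x$. Using Jensen's inequality and then the tangent to $g$ at $e_0$, we get
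$$\mathbb E_Y[w_S(Y)]\le\mathbb E_{x\sim p}\Big[g\big(\Pr_{y\sim p}[B(x,y)\in S]\big)\Big]\le g(B[p](S))\le g(e_0)-\frac r2\cdot\big(e_0-B[p](S)\big).$$
Hence
$$G_1[p](S)-G_2[p](1)\ \le\ \frac r2\cdot g(e_0)-\frac{r^2}4\cdot\big(e_0-B[p](S)\big).\tag{13}$$

Subtracting Eq. (13) from Eq. (12) proves Eq. (11). Finally, we plug in Lemma 9 and use $r^2e_0\le r^2t/db\le1/2$. This gives
$$\alpha_1+\alpha_2\ge\frac{r^2t\delta^2}{4dN}-\frac34\alpha_0-\frac12\alpha_0,$$
and so $\alpha_0+\alpha_1+\alpha_2\ge r^2t\delta^2/5dN$. ■

### 4.4 Setting the parameters

**Proof of Theorem 2:** Let $N$ be the power of two in $[2n,4n)$. We first apply to each sample the filter of Lemma 5 that maps $D$ to $u=U_N$. The image of $p$ is then at distance $\delta\ge\Delta(p,D)/2$ from $u$. We describe two ways to continue.

*The first filter* applies Proposition 8 to $k'=\min(k,2+\lfloor\sqrt N/5\rfloor)\ge k/5$ of the samples. This gives a bit whose distribution is at distance $\Omega(k^2\delta^2/n)$ from its distribution under $u$. Lemma 5 maps the latter distribution to $U_m$, and retains a fraction $(m-1)/m\ge1/2$ of the distance.

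*The second filter* is needed only if $\sqrt m\ge3k$, since otherwise the first one suffices. In this case $m\ge36$. Let
$$r=\lfloor k/2\rfloor\ge\frac k3,\qquad t=\Big\lfloor\frac{\sqrt m}{3k}\Big\rfloor\ge\frac{\sqrt m}{6k},$$
and let $b$ be the power of two in $[k\sqrt m/6,\;k\sqrt m/3)$. Then $2r^2t\le b$ and $tb\le m/9$. In particular, $t\le b$, the number $b$ divides $N$, and $2tb+3\le m/2$. Since $b\ge\max(2,\sqrt m/3)$, we have $b^3\ge\sqrt m$. Hence $d=\lceil\log N/\log b\rceil$ is $O(\log n/\log m)$.

The hash functions come from a Reed–Solomon code. Choose $N/b\le b^{d-1}$ polynomials over $\mathrm{GF}(b)$ that have degree less than $d$ and constant term zero. Adding to each of them every possible constant gives $N$ polynomials, which we identify with $[N]$. Let $h_1,\dots,h_t$ be the evaluations at $t$ distinct field elements. Each $h_j$ takes each value $N/b$ times, and distinct polynomials agree at fewer than $d$ points.

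By Proposition 11, Algorithm 10 now yields an output distance of $\Omega(k\sqrt m\cdot\delta^2/dn)$, with a range of size at most $m/2$. Lemma 5 maps $G[u]$ to $U_m$ and retains at least half of this distance.

We use the filter with the better guarantee. This choice depends only on $n$, $m$ and $k$. ■

## 5 On very small target domains

Theorems 1 and 2 differ by a factor of $\log n/\log m$ in the term that involves $\sqrt m$. This factor cannot simply be removed from Theorem 2, because the entire term disappears when $n$ is large enough in terms of $m$.

**Proposition 12** (for tiny $m$, collisions are optimal): *Let $n\ge4\cdot(2m)^m$ and $0<\epsilon\le1/5$. For every $k$-ary filter $F$ from $[n]$ to $[m]$, there is a distribution $p$ such that $\Delta(p,U_n)>\epsilon$ and $\Delta(F[p],F[U_n])\le51\epsilon^2k^2/n$.*

**Proof:** Let $p$ be the minimizer in the proof of Lemma 7, for $q=U_n$, the box with endpoints $(1\pm5\epsilon)/n$, $\;\phi(x)=-x^2$, $\;\lambda=2k^2$ and $\eta=\epsilon^2k^2/n$. Eq. (5) gives the claimed bound on the output distance. It remains to show that the set $A$ of free coordinates has size at most $n/2$, since then $\Delta(p,U_n)\ge5\epsilon/4$.

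Suppose otherwise, so that $|A|>(2m)^m+m$. Consider the columns of the matrix of $F'_p$ that are indexed by $A$. Among them, choose a basis of their span that has maximum volume. By Cramer's rule, each of these columns has coefficients in $[-1,1]$ with respect to this basis. Partition the cube of coefficients into at most $(2m)^m$ cubes of side $1/m$. Two columns outside the basis fall in the same cube, so their difference is a combination of basis columns with coefficients of total absolute value at most $1$.

This gives a vector $v$, supported on $A$, such that $F'_p(v)=0$, $\;\|v\|_1\le3$ and $\|v\|_2^2\ge2$. By Eq. (1), $\|F''_p(v)\|_1\le k^2\|v\|_1^2\le9k^2$. The left side of Eq. (7) is then at most $4.5k^2-8k^2<0$, which is a contradiction. ■

**Open Problems.** Our results leave two ranges of parameters unsettled.

**Open Problem 13** (intermediate target domains): *Determine the optimal $\epsilon'$ up to a constant factor when $m=n^{o(1)}$ and $4\cdot(2m)^m>n$. The case $k=2$ is already open.*

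**Open Problem 14** (large arity): *Theorem 1 holds for every $k$, whereas Theorem 2 assumes that $k\le\sqrt n$. Is the bound $\epsilon'=O(\epsilon^2k/\sqrt n)$ attained throughout the range $\sqrt n<k<\sqrt n/\epsilon^2$?*
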